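# A Short Proof of the Convergence Theorem for Q-Learning with State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Walsh, and Littman classified five types of state abstraction by what Q-learning can achieve with them. We give a short, self-contained proof of their theorem. The idea is to compare the learner's table with a moving average of the optimal ground values. When merged states share an optimal action and its value, this average may oscillate, but its maximum over actions stays constant, and the Q-learning target depends only on that maximum. The limit superior $L$ of the error therefore satisfies $L\le\gamma L$. No stochastic-approximation theorem is used. The companion theorems on planning and model-based learning follow from the same calculations.

## 1 Introduction

A state abstraction merges the states of a Markov decision process (MDP) into classes, so that an agent stores one value per class and action. Li, Walsh, and Littman [10] arranged five types of abstraction in a chain and determined which guarantees survive along it. Their central result, Theorem 4, concerns Q-learning [18]. Under the three finest types, it learns the optimal values. Under the fourth, it may fail to converge, but a fixed behavior policy restores convergence and yields an optimal policy. Under the fifth, it may converge to a bad policy.

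Existing arguments treat the two positive statements separately, and most rely on general convergence theorems. This raises three questions:

- Can one argument prove both positive statements?
- How much probability theory does it need?
- What is the learner doing when it fails to converge?

We answer all three with one tracking lemma. Under any of the first four types, and for any sufficiently exploratory behavior,
$$Q_t(x,a)-\sum_{s\in x}w_t(s,a)\,Q^*(s,a)\longrightarrow0,$$
where $w_t(s,a)$ measures how much ground state $s$ has contributed to the entry $(x,a)$. Under the first three types the sum does not depend on the weights. Under a fixed policy the weights converge.

Section 2 fixes notation and discusses earlier proofs. Section 3 proves the positive results, Section 4 proves the negative ones with two-state examples, and Section 5 concludes.

## 2 Background & Prior Work

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite MDP with transition probabilities $P^a_{ss'}$, expected rewards $R^a_s$, and discount $0\le\gamma<1$. We write $Q^\pi$, $Q^*$, and $V^*$ for the usual value functions, and $\|\cdot\|$ for the maximum norm. Beyond calculus, we use three groups of textbook facts.

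**(DP)** $Q^*$ is the unique solution of $Q(s,a)=R^a_s+\gamma\sum_{s'}P^a_{ss'}\max_{a'}Q(s',a')$, and the optimal policies are exactly its greedy policies. Iterative policy evaluation converges to $Q^\pi$. Policy iteration reaches an optimal policy in finitely many steps [15, Chapter 6].

**(M)** If $m_n$ are square-integrable martingale differences whose conditional variances have an almost surely finite sum, then $\sum_n m_n$ converges almost surely [19, Chapter 12].

**(MC)** Finite Markov chains have the strong Markov property. An irreducible one has a unique stationary distribution, which is positive and almost surely gives the long-run visit frequencies [14, Chapter 1].

### 2.1 Previous Work

The proof in [10] is a sketch. It invokes a theorem of Littman and Szepesvári [11] for the finer abstractions, defers to earlier analyses for fixed behavior, and supports non-convergence by simulation. Table 1 lists fuller arguments for parts of the theorem and for nearby statements. Several of them also cover non-Markovian environments, which we do not consider.

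| Source | Relevant result | Method |
|---|---|---|
| Majeed and Hutter [12] | Convergence under $Q^*$-irrelevance | General stochastic-approximation theorem |
| Singh et al. [17] | Convergence under fixed behavior | Stochastic approximation as in [6] |
| Chandak et al. [2] | Convergence under fixed behavior | ODE method with Markov noise |
| Eberhard et al. [3] | An episodic variant of Q-learning | ODE method with Markov noise |
| Regehr and Ayoub [16] | Convergence without abstraction | Action-replay MDP and the Robbins–Monro theorem |
| Kara and Yüksel [9] | Convergence for ergodic data and step sizes $1/n$ | Pathwise error splitting and successively shrinking bounds |
| Hutter [5] | Planning under $a^*$-irrelevance | Policy evaluation, then comparison of Bellman equations |

Table 1: Earlier arguments for parts of the theory.

The closest proof is that of Kara and Yüksel. Like them, we measure the noise against a frozen value function, an idea already present in [11], and bound the remaining error pathwise. They compare the learner with a fixed table and assume that the empirical abstract model converges, which can fail under arbitrary behavior. We compare it with a moving table, so that one argument serves both positive statements. We also replace their sequence of shrinking bounds by a single inequality.

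Other ingredients have precedents too. Drifting weights are the informal explanation of chattering in [10], and averages weighted by step sizes underlie the action-replay process [16, 18]. The identity $\bar Q^*_w=wQ^*$ below is the exact case of [5, Theorem 9]. We verify it by substitution, as Jiang [7] does for $Q^*$-irrelevance. Lemma 2 is a form of the classical Toeplitz and Kronecker lemmas, and its use with (M) is standard (e.g., [1]). Lemma 4 adapts the Krylov–Bogolyubov argument for stationary distributions. The contribution here is the short route to the whole theorem.

## 3 A Tracking Theory of Abstraction

### 3.1 Abstractions and Weightings

**Definition 1** *An* abstraction *is a surjection $\phi:S\to\bar S$. We write $s\in x$ when $\phi(s)=x$. A* weighting *is a function $w(s,a)\ge0$ with $\sum_{s\in x}w(s,a)=1$ for all $x,a$. For a ground table $q$, let*
$$(wq)(x,a)=\sum_{s\in x}w(s,a)\,q(s,a).$$
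*The* abstract MDP *$\bar M_w$ has discount $\gamma$, rewards $\sum_{s\in x}w(s,a)R^a_s$, and probability $\sum_{s\in x}\sum_{s'\in y}w(s,a)P^a_{ss'}$ of moving from $x$ to $y$ under $a$.*

The weightings $w(s)$ of [10] are those that do not depend on $a$. A policy is *abstract* if it depends on $s$ only through $\phi(s)$.

For $v:\bar S\to\mathbb R$, put
$$q_v(s,a)=R^a_s+\gamma\sum_{s'}P^a_{ss'}\,v(\phi(s')).$$
The Bellman equation of $\bar M_w$ says that its optimal table $\bar Q^*_w$ is the unique $\bar Q$ such that
$$\bar Q=wq_v,\qquad\text{where } v(x)=\max_a\bar Q(x,a).\tag{1}$$

**Definition 2** *An abstraction is*

1. model-irrelevant *if $R^a_s$ and $\sum_{s'\in y}P^a_{ss'}$ depend on $s$ only through $\phi(s)$, for all $a$ and $y$;*
2. $Q^\pi$-irrelevant *if the same is true of $Q^\pi(s,a)$, for all $a$ and all deterministic abstract policies $\pi$;*
3. $Q^*$-irrelevant *if the same is true of $Q^*(s,a)$, for all $a$;*
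4. $a^*$-irrelevant *if $V^*$ is constant on each class and each class has an action that is optimal throughout it;*
5. $\pi^*$-irrelevant *if each class has an action that is optimal throughout it.*

Requiring item 2 for all ground policies is a stronger hypothesis, so our planning and learning results cover that reading as well.

### 3.2 Ordering and Planning

**Lemma 1** *Each property in Definition 2 implies the next.*

**Proof** Under item 1, the evaluation backup $Q\mapsto R^a_s+\gamma\sum_{s'}P^a_{ss'}Q(s',\pi(s'))$ of an abstract policy preserves constancy on classes. Iterating from zero gives item 2. Under item 2, run policy iteration from an abstract policy, breaking ties by a fixed order on $A$. Every policy produced is abstract, and eventually one is optimal. This gives item 3. The last two implications are immediate. □

The next result is the positive half of [10, Theorem 3]. It matters for learning because it holds for every weighting, with the same $v$.

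**Theorem 1** *Let $\phi$ be $a^*$-irrelevant, and define $v(\phi(s))=V^*(s)$. Then $q_v=Q^*$, and every weighting $w$ satisfies*
$$\max_a(wQ^*)(x,a)=v(x)\qquad\text{and}\qquad\bar Q^*_w=wQ^*.\tag{2}$$
*Some optimal policy of $\bar M_w$ is optimal in $M$. All of them are if $w>0$ or if $\phi$ is $Q^*$-irrelevant.*

**Proof** The equality $q_v=Q^*$ is the ground Bellman equation. For $s\in x$ we have $Q^*(s,a)\le v(x)$, with equality for the shared optimal action. Averaging gives the first identity in (2), and (1) gives the second. The shared optimal actions are thus greedy in both MDPs. Under either extra condition, $(wQ^*)(x,a)=v(x)$ forces $Q^*(s,a)=v(x)$ for every $s\in x$. □

### 3.3 Q-Learning as a Running Average

At time $t$ the learner takes action $a_t$ in state $s_t$, chooses a step size $\alpha_t\in[0,1]$, and then observes $r_t$ and $s'_t$. Let $\mathcal F_t$ be the history just before this observation. Given $\mathcal F_t$, the state $s'_t$ has law $P^{a_t}_{s_t\cdot}$, and $r_t$ has mean $R^{a_t}_{s_t}$ and uniformly bounded variance. The choices of $s_t$, $a_t$, and $\alpha_t$ may depend on the past in any way.

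Put $\alpha_t(x,a)=\alpha_t$ if $(\phi(s_t),a_t)=(x,a)$, and $\alpha_t(x,a)=0$ otherwise. We assume the usual conditions: almost surely, for every $(x,a)$,
$$\sum_t\alpha_t(x,a)=\infty,\qquad\sum_t\alpha_t(x,a)^2<\infty.\tag{3}$$
A sequence of tables $U_t$ is a *running average* of the numbers $y_t$ if
$$U_{t+1}(x,a)=(1-\alpha_t(x,a))\,U_t(x,a)+\alpha_t(x,a)\,y_t.$$
Q-learning makes $Q_t$ a running average of $r_t+\gamma\max_aQ_t(\phi(s'_t),a)$, starting from any $Q_0$.

**Lemma 2** *Let $u_{n+1}=(1-\beta_n)u_n+\beta_ny_n$, where $\beta_n\in[0,1]$ and $\sum_n\beta_n=\infty$.*

*(a) $\limsup|u_n|\le\limsup|y_n|$.*

*(b) If $\sum_n\beta_ny_n$ converges, then $u_n\to0$.*

**Proof** (a) If $|y_n|\le c$ for $n\ge m$, then $|u_{n+1}|-c\le(1-\beta_n)(|u_n|-c)$ for $n\ge m$. Since $\prod_{n\ge m}(1-\beta_n)=0$, we get $\limsup|u_n|\le c$.

(b) The tails $T_n=\sum_{k\ge n}\beta_ky_k$ tend to zero, and $u_{n+1}+T_{n+1}=(1-\beta_n)(u_n+T_n)+\beta_nT_n$. Apply (a). □

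Now record where the updates came from. Start with any weighting $w_0$, and for $s\in x$ set
$$w_{t+1}(s,a)=(1-\alpha_t(x,a))\,w_t(s,a)+\alpha_t(x,a)\,\mathbf 1[s_t=s].$$
Each $w_t$ is a weighting. For any ground table $q$, the tables $w_tq$ are a running average of $q(s_t,a_t)$.

**Lemma 3 (Tracking)** *Fix any abstraction and any $v:\bar S\to\mathbb R$. Almost surely, if $\max_a(w_tq_v)(x,a)\to v(x)$ for all $x$, then $Q_t-w_tq_v\to0$.*

**Proof** Write the Q-learning target as $q_v(s_t,a_t)+\xi_t+d_t$, where
$$\xi_t=r_t+\gamma v(\phi(s'_t))-q_v(s_t,a_t),\qquad d_t=\gamma\Big(\max_aQ_t(\phi(s'_t),a)-v(\phi(s'_t))\Big).$$
By linearity, $Q_t=w_tq_v+N_t+D_t$, where $N_t$ and $D_t$ are the running averages of $\xi_t$ and $d_t$ with $N_0=Q_0-w_0q_v$ and $D_0=0$.

Given $\mathcal F_t$, the variable $\xi_t$ has mean zero and bounded variance. By (3) and (M), each series $\sum_t\alpha_t(x,a)\xi_t$ converges almost surely, so $N_t\to0$ by Lemma 2(b).

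Since taking a maximum is nonexpansive,
$$|d_t|\le\gamma(\|D_t\|+\varepsilon_t),\qquad\text{where }\ \varepsilon_t=\|N_t\|+\big\|\max_a(w_tq_v)(\cdot,a)-v\big\|\to0.$$
Let $B=\gamma\sup_t\varepsilon_t/(1-\gamma)$. If $\|D_t\|\le B$, then $|d_t|\le B$ and hence $\|D_{t+1}\|\le B$. So $L=\limsup\|D_t\|$ is finite. Lemma 2(a), applied to each of the finitely many entries, gives
$$L\le\limsup|d_t|\le\gamma L.$$
Therefore $L=0$. □

### 3.4 Fixed Behavior

The behavior is *fixed* if $s_{t+1}=s'_t$ and, given the past, $a_t$ is drawn from a stationary policy $b(\cdot\mid s_t)$. The step sizes are *decaying* if they are nonincreasing along the visits to each abstract pair. This includes every nonincreasing schedule indexed by time or by that pair's visit count.

**Lemma 4** *Suppose the behavior is fixed, the step sizes are decaying, and almost surely every ground pair is visited infinitely often. Let $\mu$ be the stationary distribution of $s_t$. Then, almost surely,*
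$$w_t(s,a)\to w(s,a)=\frac{\mu(s)\,b(a\mid s)}{\sum_{s'\in\phi(s)}\mu(s')\,b(a\mid s')}>0.$$
*If $b$ is abstract, the limit is $w(s)=\mu(s)/\sum_{s'\in\phi(s)}\mu(s')$.*

**Proof** Fix $(x,a)$, and let $\tau_0<\tau_1<\cdots$ be its visit times. The chain $(s_t,a_t)$ is irreducible. By (MC), the states $s_{\tau_n}$ form an irreducible chain on $x$, with some transition matrix $K$. Comparing the visit frequencies of the two chains shows that the stationary distribution of $K$ is $w(\cdot,a)$.

Let $z_n$ be the indicator row vector of $s_{\tau_n}$, let $\beta_n=\alpha_{\tau_n}$, and let $u_n=(w_{\tau_n}(s,a))_{s\in x}$. Then $u_{n+1}=(1-\beta_n)u_n+\beta_nz_n$. So $u_n-u_nK$ obeys the recursion of Lemma 2 with input
$$z_n-z_nK=(z_n-z_{n+1})+(z_{n+1}-z_nK).$$
The series $\sum_n\beta_n(z_n-z_{n+1})$ converges by Dirichlet's test, because $\beta_n\downarrow0$ and the differences telescope. The series $\sum_n\beta_n(z_{n+1}-z_nK)$ converges by (M), because $\mathbb E[z_{n+1}\mid\mathcal F_{\tau_n}]=z_nK$.

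Lemma 2(b) now gives $u_n-u_nK\to0$. Every limit point of the probability vectors $u_n$ is therefore stationary for $K$, and so equals $w(\cdot,a)$. These weights do not change between visits. □

Aperiodicity is not needed. The proof also applies to independent sampling and to episodic restarts, provided $(s_t,a_t)$ remains a time-homogeneous Markov chain with respect to $\mathcal F_t$.

### 3.5 Learning Properties of the Abstractions

**Theorem 2 (Li, Walsh, and Littman [10, Theorem 4])** *Assume (3), and assume that almost surely every ground pair is visited infinitely often.*

1. *If $\phi$ is model-, $Q^\pi$-, or $Q^*$-irrelevant, then $Q_t(\phi(s),a)\to Q^*(s,a)$ almost surely. Every greedy policy of the limit is optimal in $M$.*
2. *If $\phi$ is $a^*$-irrelevant, $Q_t$ may have no limit. With fixed behavior and decaying step sizes, however, $Q_t\to\bar Q^*_w$ almost surely, for the weighting of Lemma 4. Every greedy policy of this limit is optimal in $M$, although its entries for suboptimal actions may differ from the ground values.*
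3. *If $\phi$ is $\pi^*$-irrelevant, $Q_t$ may converge to a table whose greedy policy is suboptimal in $M$. An optimal policy can nevertheless be found by searching the abstract policies.*

**Proof** By Lemma 1, $\phi$ is $a^*$-irrelevant in parts 1 and 2. Take $v$ as in Theorem 1. By (2), the hypothesis of Lemma 3 holds with equality at every time. Hence, almost surely,
$$Q_t-w_tQ^*\to0.\tag{4}$$

In part 1, $\phi$ is $Q^*$-irrelevant, so $(w_tQ^*)(\phi(s),a)=Q^*(s,a)$ for all $t$, and the claim follows.

In part 2 with fixed behavior, Lemma 4 gives $w_t\to w>0$. Thus $Q_t\to wQ^*=\bar Q^*_w$, whose greedy policies are optimal by Theorem 1.

In part 3, the shared optimal actions form an abstract policy, so comparing abstract policies by their ground values finds an optimal one. The negative statements of parts 2 and 3 are proved in Section 4. □

The step-size hypothesis is informal in [10]. We have read its two sums entry by entry, as one must even without abstraction. Monotone decay is used only for the fixed-behavior claim, and Section 4 shows that this claim is false under (3) alone. The condition $\gamma<1$, implicit in the contraction arguments of [10], is also needed: with $\gamma=1$, one state, one action, and zero reward, $Q_t=Q_0$ forever.

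Equation (4) also describes the runs that do not converge. It confirms the remark in [10] that, under $a^*$-irrelevance, chattering spares the shared optimal actions.

**Corollary 1** *Let $\phi$ be $a^*$-irrelevant. Under (3) alone, almost surely, $\max_aQ_t(\phi(s),a)\to V^*(s)$, and $Q_t(\phi(s),a^*)\to V^*(s)$ for each shared optimal action $a^*$. If merged states have the same set of optimal actions, then every greedy policy of $Q_t$ is optimal for all large $t$.*

**Proof** The limits follow from (2) and (4). Under the last hypothesis, an optimal action has $(w_tQ^*)(x,a)=v(x)$. Any other action has $(w_tQ^*)(x,a)\le\max_{s\in x}Q^*(s,a)<v(x)$, a gap that does not depend on $t$. □

The same tools give the model-based result [10, Theorem 5].

**Corollary 2** *Let $\phi$ be $a^*$-irrelevant. Suppose each abstract pair is sampled infinitely often and the frequencies of its ground states converge to a weighting $w$. Then, almost surely, the empirical abstract model converges to $\bar M_w$, and its optimal table converges to the table $\bar Q^*_w$ of Theorem 1.*

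**Proof** Sample means are running averages with step size $1/n$ at the $n$th visit, and $w_t$ is then the empirical frequency. Apply (M) and Lemma 2(b) to $r_t-R^{a_t}_{s_t}$ and to $\mathbf 1[s'_t\in y]-\sum_{s'\in y}P^{a_t}_{s_ts'}$. The empirical model differs from $\bar M_{w_t}$ by $o(1)$, so it tends to $\bar M_w$. If $\hat T_t$ is its Bellman operator and $\hat Q_t$ its optimal table, contraction gives $(1-\gamma)\|\hat Q_t-\bar Q^*_w\|\le\|\hat T_t\bar Q^*_w-\bar Q^*_w\|\to0$. □

### 3.6 Summary

Three features keep the argument short. First, (2) holds for every weighting, so tracking requires no knowledge of how the weights evolve. Second, the noise $\xi_t$ does not involve $Q_t$, so it needs no prior bound on the iterates. Third, Markov dependence enters only through $w_t$, whose recursion is linear and contains no rewards or values. This is why no ODE, Poisson equation, mixing estimate, or induction over epochs appears.

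## 4 Case Studies

In both examples $S=A=\{0,1\}$, $\gamma=\frac12$, rewards are deterministic, and the two states are merged into one class $x$. The phenomena are known: see Gordon [4] and [10] for chattering, and McCallum [13] and Jong and Stone [8] for the failure of $\pi^*$-irrelevance.

**Chattering under $a^*$-irrelevance.** Let the state alternate regardless of the action, so that $s_t=t\bmod2$, and let $R^a_s=-as$. Then $V^*=0$ and $Q^*(s,a)=-as$. The abstraction is $a^*$-irrelevant, with shared action 0. Starting from $Q_0=0$, we always have $Q_t(x,0)=0$, while $Q_t(x,1)\in[-1,0]$ is updated toward $-s_t$.

Divide time into consecutive finite blocks so that, in block $k$, the sum of $1/(t+1)$ over the times of each parity is at least $k$. Call a time $t$ in block $k$ *marked* if $t\equiv k\pmod2$. Use $\alpha_t=1/(t+1)$, and take action 1 exactly at the marked times. Every ground pair recurs, and (3) holds. At the end of block $k$, the entry $Q_t(x,1)$ is within $e^{-k}$ of $-(k\bmod2)$, so it has no limit.

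With uniformly random actions and decaying step sizes satisfying (3), the same entry instead tends to $-\frac12$. This equals neither ground value, which completes part 2 of Theorem 2.

This MDP also explains three qualifications in our statements.

- *Decay cannot be dropped.* Choose actions uniformly at random, with $\alpha_t=1/(t+1)$ at marked times and $\alpha_t=0$ otherwise. Condition (3) holds because $\sum_t\alpha_t(\mathbf 1[a_t=a]-\frac12)$ converges by (M). After block $k$, the expected distance from $Q_t(x,1)$ to $-(k\bmod2)$ is at most $\prod(1-\alpha_t/2)\le e^{-k/2}$, the product being over that block. These bounds are summable, so the entry oscillates almost surely despite the fixed behavior.
- *Zero weights can create false ties.* If all weight lies on state 0, action 1 is optimal in $\bar M_w$ but not in ground state 1.
- *Behavior that is not abstract can require weights that depend on the action.* Add a copy of action 1, and let $b$ favor one copy in state 0 and the other in state 1. Their limits differ, whereas any weighting $w(s)$ gives them equal values.

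**A wrong limit under $\pi^*$-irrelevance.** Let action $a$ lead to state $a$, and let $R^a_s=4s-a$. Substitution into the Bellman equation gives $Q^*(s,a)=4s+a+1$. Action 1 is the only optimal action in both states, so the abstraction is $\pi^*$-irrelevant.

Choose actions uniformly at random, with step size $1/n$ at the $n$th visit to each abstract pair. Lemma 4 gives $w_t\to w=\frac12$. For $v=4$ we have $q_v(s,a)=4s-a+2$, so $(w_tq_v)(x,a)\to4-a$, whose maximum is $v$. By Lemma 3, $Q_t(x,a)\to4-a$ almost surely. The greedy action is 0, which is suboptimal in both states. This completes part 3.

By (1), the limit is $\bar Q^*_w$, so the example also proves the negative half of [10, Theorem 3].

## 5 Conclusions

Under an $a^*$-irrelevant abstraction, Q-learning tracks the solution of the abstract MDP defined by its own current sampling weights. The guarantees of Li, Walsh, and Littman are the two cases in which that solution settles: either the weights do not matter, or they converge. Chattering is the movement of this solution, and it leaves the optimal state values unchanged.

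We have treated exact abstractions of finite discounted MDPs, and have not revisited the result of [10] on locally checkable abstractions. A natural next step is a finite-time version of (4) for arbitrary behavior.
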